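\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{prob}{Problem}
\newtheorem{definition}{Definition}
\newcommand{\ptitle}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\diver}{\mathit{div}}

\title{Nearly Tight Bounds for Quota-Oblivious Clustering\\ in Fair Diversity Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair diversity maximization asks for $k$ points of a metric space that meet quotas on $m$ colors and whose smallest pairwise distance is as large as possible.
A standard approach is to cluster the points without reading the individual quotas, and then let a maximum flow take at most one point from each cluster.
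In this way Adriaens and Tatti obtained the ratio $\sqrt{\log m}/(3m)$ for $k\le m$.
We determine how far such \emph{quota-oblivious} algorithms can be improved, when they try polynomially many clusterings and the flow may return any valid assignment.
For $k\le m$ their ratio is $O(\log^2 m/m)$, so the known ratio is optimal in this class up to a factor $O(\log^{3/2}m)$.
More generally, if at most $q\le m$ points may be taken from each color, the best ratio in the class is $(m^2q)^{-1/3}$, up to a factor $m^{o(1)}$.
With one representative per color the exponent of $m$ is therefore $2/3$.
The impossibility result needs no complexity assumption and holds on the real line. It is built from Ruzsa--Szemer\'edi graphs, and it does not apply to algorithms that use the quotas while clustering.
The matching algorithm is randomized and runs in expected polynomial time in every metric space.
\end{abstract}

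\section{Introduction}

A summary of a dataset, a set of facility sites or a committee should usually avoid members that resemble each other. It should often also represent certain groups in prescribed numbers. Moumoulidou et al.~\cite{MMM} combined these two goals, and Wang et al.~\cite{WMLF} gave the following formulation with lower and upper \emph{quotas}.

\begin{prob}[Fair Max-Min Diversification (FMMD)]
We are given a metric space $(V,d)$ on $n$ points, a partition of $V$ into nonempty colors $V_1,\dots,V_m$, an integer $k\ge2$, and quotas $\ell_i\le u_i$. A set $S$ is \emph{feasible} if $|S|=k$ and $\ell_i\le|S\cap V_i|\le u_i$ for all $i$. Find a feasible set that maximizes
\[
\diver(S)=\min\{d(u,v): u,v\in S,\ u\ne v\}.
\]
\end{prob}

We write $\OPT$ for the optimum, and a ratio $\rho\le1$ means diversity at least $\rho\cdot\OPT$. Polynomial-time algorithms with ratios $1/(3m-1)$ and $1/(m+1)$ were given in~\cite{MMM,AMMM}. For $k\le m$, the \textsc{Breach} algorithm of Adriaens and Tatti~\cite{AT} reaches $\sqrt{\log m}/(3m)$.

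\ptitle{Quota-oblivious algorithms}
These three algorithms have the same outline. They discard some points and group the rest into clusters, using the distances, the colors and $k$. The quotas enter only afterwards, as capacities in a flow network. The gain of \textsc{Breach} comes from trying many random clusterings, of which only one has to work. We ask how much more can be gained by choosing the clusterings better.

A \emph{decomposition} is a family of disjoint subsets of $V$, called \emph{clusters}, each of diameter at most $n\cdot\OPT$. (This cap is harmless, see Section~\ref{sec:model}.) Points in no cluster are \emph{discarded}, and the others are \emph{kept}. A \emph{selection} is a feasible set of kept points with at most one point in each cluster. A maximum flow finds a selection whenever one exists~\cite[Section~3.3]{AT}. The flow ignores distances and may return any selection. We therefore define the \emph{value} of a decomposition as the smallest diversity of a selection, or as $0$ if there is none.

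\begin{definition}
A \emph{quota-oblivious algorithm} is given the colored space, the numbers $k$ and $\OPT$, and an integer $q$ such that all $u_i\le q$. Without seeing the quotas, it outputs a possibly random list of decompositions. It has ratio $\rho$ if, on every instance, with probability at least $1/2$ some decomposition in the list has value at least $\rho\cdot\OPT$.
\end{definition}

The definition does not limit the running time, and it allows any pruning rule and any use of the colors. The parameter $q$ measures how few representatives we want. For example, $q=1$ describes a committee with at most one member per department. If we only know that $k\le m$, we can take $q=m$.

\ptitle{Results}
Our main result is the following limit.

\begin{theorem}\label{thm:lower}
Let $m\ge4$ and $1\le q\le m$. Suppose that a quota-oblivious algorithm outputs at most $T$ decompositions and has ratio $\rho$ on the instances with $m$ colors, $n\le m^2$, $k\le m$ and all $u_i\le q$. Then
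\[
\rho\le \frac{2^{O(\sqrt{\log m})}\,\log (2T)}{(m^2q)^{1/3}},
\qquad\text{and for $q=m$,}\qquad
\rho= O\!\left(\frac{\log m\,\log (2T)}{m}\right).
\]
This holds even for points on the real line whose largest and smallest distances differ by a factor polynomial in $m$.
\end{theorem}

Thus no change to the pruning and decomposition phases of \textsc{Breach} that keeps them quota-oblivious can gain more than a factor $O(\log^{3/2}m)$ in polynomial time over the whole regime $k\le m$. Gaining a factor $m^{\epsilon}$ takes $\exp(m^{\epsilon-o(1)})$ decompositions. For small $q$ the theorem leaves room for a polynomial improvement, and we show that this improvement can be achieved.

\begin{theorem}\label{thm:upper}
For $m\ge2$ and all $u_i\le q\le m$, there is a randomized quota-oblivious algorithm that runs in expected polynomial time and has ratio $\Omega\bigl(1/((m^2q)^{1/3}\log m)\bigr)$ in every metric space.
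\end{theorem}

Table~\ref{tab:summary} compares these bounds with earlier ones. We stress that Theorem~\ref{thm:lower} limits a class of algorithms and is not a hardness result for FMMD. Its instances are easy to solve once the quotas are known.

\begin{table}[t]
\centering
\caption{Ratios for FMMD, omitting factors $1+\epsilon$. A dagger marks results stated for $\ell_i=u_i$. The limits concern quota-oblivious algorithms with polynomially many decompositions.}
\label{tab:summary}
\smallskip
\begin{tabular}{llll}
\toprule
Paper & Ratio & Run time & Quota-oblivious\\
\midrule
\cite{MTW}$^\dagger$ & $1/4$ & $2^{O(k)}n^{O(1)}$ & no\\
\cite{AABMZ}$^\dagger$ & $1/4$ & $n^{f(m)}$ & no\\
\cite{MNS} & $1/6$ & $f(m)\,n^{O(1)}$ & no\\
\cite{MMM}$^\dagger$ & $1/(3m-1)$ & polynomial & yes\\
\cite{AMMM}$^\dagger$ & $1/(m+1)$ & polynomial & yes\\
\cite{AT}, $k\le m$ & $\sqrt{\log m}/(3m)$ & polynomial & yes\\
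\textbf{ours}, $u_i\le q\le m$ & $\Omega\bigl((m^2q)^{-1/3}/\log m\bigr)$ & expected polynomial & yes\\
\midrule
\textbf{our limit}, $k\le m$ & $O(\log^2m/m)$ & any & yes\\
\textbf{our limit}, $u_i\le q\le m$ & $(m^2q)^{-1/3}\,m^{o(1)}$ & any & yes\\
\bottomrule
\end{tabular}
\end{table}

\ptitle{Techniques}
Our hard instances consist of long rows of points. The quotas may ask for both ends of a row, so a decomposition has to cut each row by discarding points. We color the rows so that every choice of cuts damages many colors. If $q$ is large, the quotas can then ask for all points of a damaged color. If $q$ is small, a lost point can usually be replaced by another point of its color. Ruzsa--Szemer\'edi graphs let us occupy the clusters of all such replacements, for many colors at once.

The algorithm makes use of the same replacements. Wherever it can, it sets aside a few spare points of a color, after which that color tolerates random cuts. The points of the remaining colors turn out to lie in a small number of compact territories, so they obstruct only a few cuts.

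\section{Related Work}

\ptitle{Fair max-min diversification}
It is NP-hard to beat the ratio $1/2$, even without colors~\cite{RRT}. Adriaens and Tatti~\cite{AT} ask to narrow the gap between this bound and the known ratios. Three recent papers reach constant ratios by using the quotas throughout, in time that is superpolynomial in $k$ or $m$~\cite{MTW,MNS,AABMZ}. Mestre et al.~\cite{MTW} also show that the ball LP of Addanki et al.~\cite{AMMM} has integrality gap exactly $4$. For exact quotas the number $\OPT$ can thus be estimated within a factor $4$ in polynomial time, so gap reductions cannot explain a loss that grows with $m$.

The closest observation to ours is by Ansari et al.~\cite{AABMZ}. They trace the loss in~\cite{MMM,AMMM} to chains of nearby points with distinct colors. Random cuts already do better on such chains~\cite{AT}. We know of no earlier lower bound for general lists of decompositions.

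\ptitle{Induced matchings}
Dense graphs whose edges split into few induced matchings go back to Ruzsa and Szemer\'edi~\cite{RS}, who used the sphere construction of Behrend~\cite{Behrend}; see also~\cite{AMS}. Lemma~\ref{lem:rs} is a variant of this construction. Goel et al.~\cite{GKK} use such graphs to prove lower bounds for matching sparsifiers. From them we take the idea of making an induced matching indispensable by occupying the other vertices. Lemma~\ref{lem:tags} is the usual probabilistic construction of a disperser~\cite{Sipser}.

\ptitle{Decompositions and transversals}
Our algorithm combines a new peeling procedure (Section~\ref{sec:reserve}) with several known tools. These are the pruning of~\cite{MMM,AT}, the ball constraints of~\cite{AMMM}, balls with geometrically distributed radii~\cite{LS}, and the local lemma approach to independent transversals~\cite{Alon}. Turning a guarantee for given weights into a short list of solutions is familiar from tree embeddings~\cite{CCGGP}.

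\section{Lower bound}

The construction has three steps: $(i)$ we prepare two combinatorial objects, $(ii)$ we combine them into a gadget on which every decomposition fails with noticeable probability, and $(iii)$ we take many independent copies of the gadget.

\subsection{Scope of the model}\label{sec:model}

Let us first check that the cap on diameters excludes nothing of interest. Suppose that different clusters are at least $\delta$ apart. If $\delta>\OPT$, there is no selection, and the family can be left out of the list. So let $\delta\le\OPT$. The clusters built in~\cite{MMM,AMMM}, and in~\cite{AT} for $k\le m$ and $m\ge3$, have diameter at most $m\delta$ and so obey the cap. In any other $\delta$-separated family, we can split each cluster into the components of the graph that joins points at distance less than $\delta$. This preserves the separation and all selections, and gives diameters below $n\delta$.

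\subsection{Induced matchings and tags}

A matching is \emph{induced} if no other edge of the graph joins two vertices that it covers.

\begin{lemma}\label{lem:rs}
Let $e\ge0$ be an integer and $N=2^{e^2}$. There is a bipartite graph with sides $X$ and $Y$, and a partition $Y=Y_1\cup\dots\cup Y_N$, such that $|X|=N$, $|Y|\le16^eN$, every $x\in X$ has exactly one neighbor in each $Y_t$, and the edges can be partitioned into at most $16^eN$ induced matchings.
\end{lemma}

\begin{proof}
For $e=0$ take a single edge. Otherwise let $X=\{1,\dots,2^e\}^e$. For each $z\in X$ form the class $\{(z,j):1\le j\le e4^e\}$, and let $Y_1,\dots,Y_N$ be these classes. Join $x$ to $(z,\langle x,z\rangle)$ for all $x,z\in X$. We have $|Y|=e4^eN\le16^eN$.

Group the edges by the pair $(z-x,\|z\|^2)$. There are at most $2^eN\cdot e4^e\le16^eN$ groups. Within a group $x$ and $z$ determine each other, so the group is a matching. Suppose that $(x,z)$ and $(x',z')$ give edges of one group and that $x'$ is adjacent to $(z,\langle x,z\rangle)$. Since $x-x'=z-z'$ and $\|z\|=\|z'\|$,
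\[
0=\langle x-x',z\rangle=\langle z-z',z\rangle=\tfrac12\|z-z'\|^2 .
\]
The two edges are therefore equal, and the matching is induced.
\end{proof}

The next lemma will prevent a decomposition from concentrating its cuts on a few colors.

\begin{lemma}\label{lem:tags}
Let $b\ge2$, $s=\lfloor b/2\rfloor$ and $w=\lceil2\log_2b\rceil$. There are permutations $\pi_{i,a}$ of $[s]$, for $i\in[b]$ and $a\in[w]$, such that for all $\sigma_1,\dots,\sigma_b\in[s]$,
\[
\bigl|\{(a,\pi_{i,a}(\sigma_i)): i\in[b],\ a\in[w]\}\bigr|>ws/2 .
\]
\end{lemma}

\begin{proof}
Choose the permutations independently and uniformly. Fix $B\subseteq[w]\times[s]$ with $|B|\le ws/2$, and let $B_a=\{r:(a,r)\in B\}$. For fixed $i$ and $\sigma$, all $w$ pairs $(a,\pi_{i,a}(\sigma))$ lie in $B$ with probability $\prod_a(|B_a|/s)\le2^{-w}$, by the AM--GM inequality. So the probability that every $i$ has such a $\sigma$ is at most $(s2^{-w})^{b}\le(s2^{-w})^{2s}$. Summing over at most $2^{ws}$ sets $B$ gives at most $(s^22^{-w})^s<1$.
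\end{proof}

\subsection{The gadget}

Fix integers $e\ge0$ and $p\ge1$ with $pN\ge2$, where $N=2^{e^2}$. Take the graph of Lemma~\ref{lem:rs}. Let $\mathcal M$ consist of its induced matchings from that lemma together with the empty matching, so $|\mathcal M|\le2\cdot16^eN$. Apply Lemma~\ref{lem:tags} with $b=pN$, identify $[b]$ with $X\times[p]$, and set
\[
D=s(N+1)+1\ge pN^2/3 .
\]

\ptitle{Points}
The gadget has one \emph{row} for each $i\in X\times[p]$. A row is a copy of the interval $[0,D]$. It has two \emph{end points}, at $0$ and $D$, each with a color of its own. Its other points lie in the \emph{slots} $[j,j+\frac12)$, $1\le j\le D-1$, with $w$ equally spaced points in each slot. We divide the slots into $s$ \emph{segments} of $N+1$ consecutive slots. The slots of a segment have \emph{levels} $0,1,\dots,N$ from left to right.

The gadget also has $2b$ \emph{filler points}, which lie outside the rows and have colors of their own.

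\ptitle{Colors}
A \emph{tag} is an element of $[w]\times[s]$. Segment $\sigma$ of row $i$ carries the $w$ tags $(a,\pi_{i,a}(\sigma))$, $a\in[w]$. Thus each tag appears on exactly one segment of each row.

Consider a segment in row $(x,j)$. For each of its tags $\phi$, one point at level $0$ gets the color $(\phi,x)$. For each $t\in[N]$, one point at level $t$ gets the color $(\phi,y)$, where $y$ is the neighbor of $x$ in $Y_t$. We will use three consequences:
\begin{itemize}
\item the points of a row have distinct colors;
\item a color $(\phi,x)$ with $x\in X$ has exactly $p$ points;
\item all points of a color $(\phi,y)$ with $y\in Y_t$ are at level $t$.
\end{itemize}
Since $w\ge2$, the number of colors in the gadget is at most
\[
ws(N+16^eN)+4b\le m_0:=3w\,16^e\,pN^2 .
\]

\ptitle{Quotas}
To \emph{demand} $j$ points of a color is to set both of its quotas to $j$. A color is \emph{optional} if its quotas are $0$ and $1$. The gadget draws a random \emph{scenario}, using each of the following types with probability $1/3$.
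\begin{enumerate}
\item \emph{Open.} All colors in the rows are optional.
\item \emph{Ends.} All $2b$ end points are demanded.
\item \emph{Matching.} Draw a tag $\phi$ and a matching $M\in\mathcal M$ uniformly and independently. Demand $p$ points of color $(\phi,y)$ for each $y\in Y$ covered by $M$. Demand $p$ points of color $(\phi,x)$ for each $x\in X$ not covered by $M$.
\end{enumerate}
These types demand $0$, $2b$ and $b$ points, respectively. We also demand enough filler points to bring the total to $2b$. All other colors of the gadget have both quotas equal to $0$.

A matching scenario can be met with one point per row. In row $(x,j)$ we take the point of color $(\phi,y)$ if $xy\in M$, and the point of color $(\phi,x)$ if $M$ does not cover $x$.

\subsection{Putting everything together}

The instance has $g=\lfloor(m-4)/m_0\rfloor$ gadgets, with disjoint sets of colors and independent scenarios. We add four points with colors of their own. Two are \emph{anchors} at distance $D$, which are always demanded, and the other two are always optional. If there are fewer than $m$ nonempty colors, we add single points with new colors and quotas $0$. Finally, we set $k=2bg+4\le m$. A feasible set then consists of $2bg+2$ points that meet the demands and two points of distinct optional colors.

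Each color has at most $m$ points, so $n\le m^2$. We lay out the rows, the pair of anchors and the remaining single points along the real line, with gaps of length $2m^2D$ between them.

The anchors give $\OPT\le D$. Conversely, we can meet the demands as described above and add the two points that are always optional. Hence $\OPT=D$ for every choice of scenarios. In particular, a cluster that meets a row is contained in that row.

The following proposition says that a fixed decomposition is almost never useful.

\begin{proposition}\label{prop:hard}
For every decomposition, the probability over the scenarios that its value is at least $2$ is at most
\[
2\exp\left(-\frac{m}{36\,w\,256^e\,pN^3}\right).
\]
\end{proposition}

\begin{proof}
Fix the decomposition and one gadget. Call a scenario of this gadget \emph{fatal} if it makes the value less than $2$, whatever the other gadgets draw. We show that the scenario is fatal with probability at least $1/(12\cdot16^eN)$. A slot is \emph{empty} if all of its points are discarded.

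\emph{Case 1: two kept points $u,v$ of a row are in different clusters and $d(u,v)<2$.}
The open scenario is fatal. Indeed, take any selection and replace its two points of optional colors by $u$ and $v$. These have distinct optional colors, and the other selected points lie outside their row. We obtain a selection of diversity less than $2$.

Outside Case~1, kept points of the gadget in consecutive slots share a cluster. So do a kept end point and a kept point in the slot next to it.

\emph{Case 2: Case 1 does not hold and some row has no empty slot.}
Either an end point of this row is discarded, or both are in the same cluster. The ends scenario is fatal.

\emph{Case 3: Case 1 does not hold and every row has an empty slot.}
Call a tag \emph{damaged} if it appears on a segment with an empty slot. By Lemma~\ref{lem:tags}, more than half of the tags are damaged. We claim that for each damaged tag $\phi$ some scenario $(\phi,M)$ is fatal. Among the empty slots in segments with tag $\phi$, take one of smallest level $t$. Let it be in row $(x,j)$.

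If $t=0$, fewer than $p$ points of color $(\phi,x)$ are kept. We can take $M=\emptyset$.

If $t\ge1$, let $y$ be the neighbor of $x$ in $Y_t$, and let $M$ be the matching that contains $xy$. Suppose that there is a selection $S$. It has $p$ points of color $(\phi,y)$, while the rows $(x,1),\dots,(x,p)$ have at most $p-1$ kept points of that color. So $S$ has a point $v$ of color $(\phi,y)$ in a row $(x',j')$ with $x'\ne x$. Then $x'$ is adjacent to $y$, and since $M$ is induced, $M$ does not cover $x'$. It follows that $S$ contains all $p$ points of color $(\phi,x')$. One of them, say $u$, is at level $0$ of the segment of $v$. The point $v$ is at level $t$, and by the choice of $t$ no slot between $u$ and $v$ is empty. Hence $u$ and $v$ share a cluster, a contradiction.

This proves the claim. In Case~3 the scenario is thus fatal with probability at least $\frac13\cdot\frac12\cdot|\mathcal M|^{-1}\ge1/(12\cdot16^eN)$. In the other cases the probability is at least $1/3$.

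The scenarios are independent, so none is fatal with probability at most $\exp(-g/(12\cdot16^eN))$. The proposition follows from $g\ge m/m_0-2$ and $\exp(1/6)<2$.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K=m/(37\lceil2\log_2m\rceil\ln(4T))$. If $K<1$, both bounds follow from $\rho\le1$. Otherwise let $p=\min(q,\lfloor K\rfloor)$, and let $e\ge0$ be the largest integer with $256^epN^3\le K$, where $N=2^{e^2}$. We claim that
\begin{equation}\label{eq:rho}
\rho\le 6/(pN^2).
\end{equation}
This is trivial if $pN=1$. Otherwise consider the instance above. Its quotas are at most $q$. Since $pN^2\le K$, we have $w\le\lceil2\log_2m\rceil$ and $D\le m$, and all distances are within a polynomial factor of each other.

The algorithm receives the same input for all scenarios, so its list is independent of them. By Proposition~\ref{prop:hard}, the list contains a decomposition of value at least $2$ with probability at most $2T\exp(-\frac{37}{36}\ln(4T))<1/2$. By averaging, this also holds for some fixed choice of scenarios. Therefore $\rho D<2$, which gives~\eqref{eq:rho}.

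If $q=m$, then $p=\lfloor K\rfloor\ge K/2$, and $\rho\le12/K$ is the second bound. For general $q$ we have $p\ge qK/(2m)$. The maximality of $e$ gives $2^{14e+11}pN^3>K$, and $e\le\sqrt{\log_2m}$. Hence
\[
pN^2=p^{1/3}(pN^3)^{2/3}\ge 2^{-O(\sqrt{\log m})}\,(m^2q)^{1/3}\,K/m ,
\]
and~\eqref{eq:rho} gives the first bound.
\end{proof}

\section{Algorithm}

After pruning the space, the algorithm works in rounds. Each round has weights on the points, which act as a guess of where the solution lies. The round $(i)$ decides which colors get spare points, $(ii)$ samples these spare points, and $(iii)$ decomposes the rest of the space. The weights are then updated. We have not optimized the constants.

\subsection{Preprocessing}

We use the following result of Adriaens and Tatti, which adapts an argument from~\cite{MMM}.

\begin{proposition}[{\cite[Section~3.1]{AT}}]\label{prop:prune}
Given the colored space, $k$ and $\tau>0$, one can compute in polynomial time a set $U\subseteq V$ of $O(km)$ points, meeting every color, such that the following holds for all quotas. If $V$ has a feasible set of diversity at least $\tau$, then $U$ has one of diversity at least $\tau/5$.
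\end{proposition}

We apply it with $\tau=\OPT$. For the rest of this section $n$ denotes $|U|$, and $U_c$ is the set of points of color $c$ in $U$. Since $k\le qm$, we have $m\le n=O(m^3)$. Set
\[
h=\lceil\log_2(24n)\rceil,\qquad
R=4\lceil600h(m^2q)^{1/3}\rceil,\qquad
\lambda=\lceil\sqrt{R/q}\,\rceil,\qquad
\theta=\frac1{32hq}.
\]
From $q\le m$ and $h\ge5$ we get $R\ge2400hq\ge12000$. Hence $\lambda\le2\sqrt{R/q}$ and $48\lambda\le R$.

Let $G$ be the graph on $U$ that joins distinct points at distance less than $\delta=\tau/(10R)$. Write $B(u,r)$ for the set of points at most $r$ edges away from $u$. Let $N[u]=B(u,1)$ and $N[A]=\bigcup_{u\in A}N[u]$. The $j$th \emph{layer} around $u$ is the set of points exactly $j$ edges away. For a vector $x\in\mathbb R^U$ write $x(A)=\sum_{v\in A}x_v$, and define
\[
P=\{x\in\mathbb R_{\ge0}^U: x(B(u,R))\le1\text{ for all }u\in U\}.
\]

Call $O\subseteq U$ a \emph{target} if it has at most $q$ points of each color and at most one point in each ball $B(u,R)$. Two points of such a ball are less than $2R\delta=\tau/5$ apart. The feasible set given by Proposition~\ref{prop:prune} is therefore a target.

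Until Section~\ref{sec:together} we fix weights $x\in P$. A point $v$ is \emph{heavy} if $x(N[v])>24/R$, and \emph{light} otherwise.

\subsection{Choosing the colors with spare points}\label{sec:reserve}

Our first lemma separates the colors that can be spread thinly over a set of points from those that are concentrated near a few \emph{seeds}.

\begin{lemma}\label{lem:split}
Let $C$ be a set of colors and $A$ a set of points with colors in $C$. In polynomial time we can find $J\subseteq C$, a set $Q$ of at most $|J|/\theta$ seeds, and a vector $y\ge0$ supported on $A$, such that
\begin{enumerate}
\item every point of $A$ with color in $J$ is at most two edges away from a seed;
\item $y(U_c)=1$ for all $c\in C\setminus J$, and $y(N[v])\le\theta$ for all $v\in U$.
\end{enumerate}
\end{lemma}

\begin{proof}
Start with $J=Q=\emptyset$. Let $A'$ be the set of points of $A$ with color outside $J$. Look for $y\ge0$ supported on $A'$ with $y(U_c)\ge1$ for all $c\in C\setminus J$ and $y(N[v])\le\theta$ for all $v$. If it exists, scale it down on each color to get equality, and stop.

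Otherwise, linear programming duality yields nonnegative vectors $\alpha$ on $C\setminus J$ and $\beta$ on $U$ with
\[
\theta\,\beta(U)<\sum_c\alpha_c
\qquad\text{and}\qquad
\beta(N[u])\ge\alpha_{c(u)}\quad\text{for all }u\in A',
\]
where $c(u)$ is the color of $u$. Scan $A'$ in nonincreasing order of $\alpha_{c(u)}$. Pick $u$ if $N[u]$ is disjoint from $N[u']$ for every $u'$ picked before. The set $Q'$ of picked points satisfies
\[
\sum_{u\in Q'}\alpha_{c(u)}\le\beta(U)<\frac1\theta\sum_c\alpha_c .
\]
Let $Q_t=\{u\in Q':\alpha_{c(u)}\ge t\}$ and $J_t=\{c:\alpha_c\ge t\}$. The two sums above are the integrals of $|Q_t|$ and $|J_t|$ over $t>0$. So $|Q_t|<|J_t|/\theta$ for some $t>0$, which we can take among the values $\alpha_c$. By the order of the scan, every point of $A'$ with color in $J_t$ is at most two edges away from $Q_t$. Add $J_t$ to $J$ and $Q_t$ to $Q$, and repeat. As $J_t\neq\emptyset$, there are at most $m$ repetitions.
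\end{proof}

We denote this procedure by $\textsc{Split}(C,A)$. Algorithm~\ref{alg:reserve} uses it to grow a set $F$ of \emph{fragile} colors, which will have no spare points. We write $U_F$ for the set of points with these colors, and call them fragile too. The colors that remain outside $F$ are \emph{protected}.

\begin{algorithm}[t]
\caption{$\textsc{Reserve}(x)$, finds the fragile colors and a distribution on each other color}\label{alg:reserve}
\begin{algorithmic}[1]
\State $F\gets\emptyset$.
\Loop
\State $A_0\gets U\setminus N[U_F]$ and $A_1\gets A_0\cup\{v\in U\setminus U_F: v\text{ is light}\}$.
\State $(J_i,Q_i,y^i)\gets\textsc{Split}([m]\setminus F,A_i)$ for $i=0,1$.
\If{$J_1\ne\emptyset$}
\State Add $J_1$ to $F$ and record the seeds $Q_1$.\label{line:one}
\ElsIf{$|J_0|>m/\lambda$}
\State Add $J_0$ to $F$ and record the seeds $Q_0$.\label{line:zero}
\Else
\State Let $y$ equal $y^1$ on points with color in $J_0$, and $y^0$ elsewhere.
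\State \Return $F$ and $y$.
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

The loop runs at most $m+1$ times and records at most $m/\theta$ seeds. The output satisfies $y(U_c)=1$ for each protected color $c$, and $y(N[v])\le2\theta$ for each $v$. The next lemma describes the fragile points.

\begin{lemma}\label{lem:walk}
Every fragile point has a walk in $G$ to a recorded seed with at most $3\lambda$ light points.
\end{lemma}

\begin{proof}
We maintain such walks with at most $3+r$ light points, where $r$ is the number of executions of line~\ref{line:zero} so far. Since $r\le\lambda-1$, this suffices.

Suppose that the color of $v$ enters $F$ as part of $J_i$. If $v\in A_i$, Lemma~\ref{lem:split} gives a walk with at most three points. Otherwise $v\notin A_0$, so $v$ is adjacent to a point that was already fragile. We put $v$ in front of the walk of that point. If $i=1$, then $v$ is heavy and the count is unchanged. If $i=0$, the count grows by at most one, and $r$ grows by one.
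\end{proof}

Fix these walks. The \emph{territory} of a seed is the set of all points on the walks that end at it. Territories are connected in $G$, they cover $U_F$, and there are at most $32hqm$ of them.

\subsection{Sampling the spare points}

We will use the algorithmic local lemma in the following form.

\begin{proposition}[Moser and Tardos~\cite{MT}; Haeupler et al.~\cite{HSS}]\label{prop:lll}
Let $\mathcal E$ be a finite family of events determined by finitely many independent variables. For an event $H$, let $\Gamma(H)$ be the set of events in $\mathcal E\setminus\{H\}$ that share a variable with $H$. Suppose that numbers $z_E\in(0,1)$ satisfy $\Pr[E]\le z_E\prod_{E'\in\Gamma(E)}(1-z_{E'})$ for all $E\in\mathcal E$. Then resampling violated events finds an assignment avoiding $\mathcal E$ after at most $\sum_Ez_E/(1-z_E)$ resamplings in expectation. Moreover, any event $H$ determined by the variables holds for this assignment with probability at most $\Pr[H]\prod_{E\in\Gamma(H)}(1-z_E)^{-1}$.
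\end{proposition}

\begin{proposition}\label{prop:spare}
In expected polynomial time we can sample an independent set $I$ of $G$, consisting of $2h$ points of each protected color, such that
\begin{enumerate}
\item $x(N[I]\cap U_F)\le48hm/(\lambda R)$ always;
\item $\Pr\bigl[\,|O\cap U_c\cap N[I]|\ge h\,\bigr]\le6^{-h}$ for every target $O$ and color $c$.
\end{enumerate}
\end{proposition}

\begin{proof}
For each protected color $c$, take $2h$ independent random points of $U_c$ with distribution $y$. Call all these variables $\xi_1,\xi_2,\dots$. For every point $v$,
\begin{equation}\label{eq:load}
\sum_j\Pr[\xi_j\in N[v]]\le2h\cdot2\theta=\frac1{8q}.
\end{equation}
For each pair $i\neq j$, let $E_{ij}$ be the event that $\xi_i$ and $\xi_j$ are equal or adjacent. Omit events of probability zero, and put $z_E=2\Pr[E]$. By~\eqref{eq:load}, the numbers $z_E$ of the events that involve a given variable sum to at most $1/4$. So the product of $1-z_E$ over these events is at least $3/4$. Since $(3/4)^2\ge1/2$, Proposition~\ref{prop:lll} applies. Let $I$ be the set of values that it returns.

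Consider the last iteration of Algorithm~\ref{alg:reserve}. A point of $I$ with a fragile neighbor lies in $A_1\setminus A_0$. It is therefore light and has its color in $J_0$. There are at most $2hm/\lambda$ such points, and each contributes at most $24/R$. This proves the first claim.

For the second claim, let $p_j=\Pr[\xi_j\in N[O\cap U_c]]$. By~\eqref{eq:load}, $\sum_jp_j\le1/8$. Each set $N[v]$ has at most one point of $O$, so the event in question requires $h$ variables to end in $N[O\cap U_c]$. By Proposition~\ref{prop:lll}, this has probability at most
\[
\sum_{|L|=h}(4/3)^h\prod_{j\in L}p_j\le\Bigl(\frac43\sum_jp_j\Bigr)^h\le6^{-h}.\qedhere
\]
\end{proof}

\subsection{Random decomposition of the remaining space}

Each spare point becomes a cluster by itself, and its neighbors are discarded. We decompose the set $W$ of remaining points by cuts. To \emph{cut around $u$ at layer $j\ge1$} means to make $W\cap B(u,j-1)$ a cluster, discard the points of $W$ in layer $j$, and remove both sets from $W$. Balls and layers always refer to the whole graph $G$. A layer is \emph{unsafe} if it has a fragile point that is still in $W$, and \emph{safe} otherwise.

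Algorithm~\ref{alg:carve} gives the order of the cuts. It also collects a set $Z$ of discarded points that we do not promise to replace. By construction, no edge of $G$ joins two clusters, and every cluster lies in a ball $B(u,R)$.

\begin{algorithm}[t]
\caption{$\textsc{Carve}(x,F,I)$, builds a decomposition and a set $Z$}\label{alg:carve}
\begin{algorithmic}[1]
\State Make each point of $I$ a cluster. Set $W\gets U\setminus N[I]$ and $Z\gets N[I]\cap U_F$.
\While{some $u\in W$ has at least $R/4$ unsafe layers among $1,\dots,R/2$}
\State Among the layers $3R/4+1,\dots,R$ around $u$, take one of smallest $x$-weight.
\State Add its points in $W$ to $Z$, and cut around $u$ at this layer.
\EndWhile
\While{$W\ne\emptyset$}
\State Take any $u\in W$, and visit its safe layers among $1,\dots,R/2$ in increasing order.
\State At each one, toss a coin that succeeds with probability $1/(8q)$. Cut at the first success.
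\State If no toss succeeds, \emph{abort}: discard all of $W$ and leave the loop.
\EndWhile
\State \Return the clusters and $Z$.
\end{algorithmic}
\end{algorithm}

We first show that $Z$ has small weight. This is where the exponent $2/3$ arises.

\begin{proposition}\label{prop:weight}
We always have $x(Z)\le1/8$.
\end{proposition}

\begin{proof}
Consider a cut around $u$ in the first loop. Call a layer around $u$ heavy if it has a heavy point, and light otherwise. If layer $j\le R-1$ is heavy, then the layers $j-1$, $j$ and $j+1$ have total weight more than $24/R$. As $x(B(u,R))\le1$, fewer than $R/8$ of the layers $0,\dots,R-1$ are heavy.

A territory meets at most $6\lambda$ light layers. Indeed, by Lemma~\ref{lem:walk} its nearest and farthest points from $u$ are joined, through the seed, by a walk with at most $6\lambda$ light points. This walk visits every layer between them.

It follows that a territory that meets $B(u,R/2)$ lies inside $B(u,3R/4)$. Otherwise it would meet all layers $R/2+1,\dots,3R/4$, of which more than $R/8\ge6\lambda$ are light. After the cut, such a territory has no point left in $W$.

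More than $R/8$ of the layers $1,\dots,R/2$ are both unsafe and light. So at least $R/(48\lambda)$ territories meet $W$ before the cut and not after it. The first loop therefore makes at most $32hqm\cdot48\lambda/R$ cuts. Each adds weight at most $4/R$ to $Z$, since it takes the lightest of $R/4$ layers in $B(u,R)$. With Proposition~\ref{prop:spare} we obtain
\[
x(Z)\le\frac{48hm}{\lambda R}+\frac{6144\,hqm\lambda}{R^2}
\le\frac{12336\,hm\sqrt q}{R^{3/2}}
\le\frac{12336}{2400^{3/2}}<\frac18 .\qedhere
\]
\end{proof}

Next we show that losses outside $Z$ can be repaired. Say that a decomposition \emph{preserves} a target $O$ if some set of kept points, with at most one point per cluster, has the same number of points of each color as $O$.

\begin{proposition}\label{prop:repair}
For every $x\in P$ and every target $O$ there is a \emph{bad event} of probability at most $1/8$ with the following property. If it does not occur and $O\cap Z=\emptyset$, then the decomposition preserves $O$.
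\end{proposition}

\begin{proof}
The bad event is that the algorithm aborts, or that for some color at least $h$ points of $O$ lie in $N[I]$, or that for some color at least $h$ points of $O$ are discarded by the cuts of the second loop.

The set $W$ only shrinks, so every center in the second loop has more than $R/4$ safe layers among $1,\dots,R/2$. There are at most $n$ iterations. An abort thus has probability at most $n\exp(-R/(32q))\le n2^{-h}$.

Call a toss \emph{critical} for $o\in O$ if $o$ is in $W$ and in the layer being visited. A point has at most one critical toss, because it leaves $W$ in the same iteration. A toss is critical for at most one point, because $O$ is a target. Whether it is critical is determined before it is made. So the number of points of $O\cap U_c$ discarded by these cuts is stochastically dominated by a binomial variable with $q$ trials and success probability $1/(8q)$. It reaches $h$ with probability at most $\binom qh(8q)^{-h}\le8^{-h}$.

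By Proposition~\ref{prop:spare} and a union bound, the bad event has probability at most $n2^{-h}+m6^{-h}+m8^{-h}\le3n2^{-h}\le1/8$.

Suppose that it does not occur and that $O\cap Z=\emptyset$. Let $O'$ be the set of points of $O$ in clusters formed by cuts. These points are in distinct clusters, as $O$ is a target. The second loop cuts only at safe layers, so $O'$ contains every fragile point of $O$. For each protected color, $O\setminus O'$ has fewer than $2h$ points. We replace them by spare points of that color, which have clusters of their own.
\end{proof}

\subsection{Updating the weights}\label{sec:together}

Proposition~\ref{prop:weight} bounds $x(Z)$, while we need $Z$ to avoid an unknown target. We therefore run $T=128n^2$ rounds and move the weights toward the points that were lost earlier.

Let $\eta=1/(16n)$. In round $t$, let $x^t$ be the Euclidean projection of $\eta\sum_{j<t}\mathbf 1_{Z_j}$ onto $P$. This is a convex quadratic program and can be solved in polynomial time. Run the three steps above with the weights $x^t$ and fresh randomness, and let $Z_t$ be the resulting set. The output is the list of the $T$ decompositions.

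This update is the follow-the-regularized-leader rule with regularizer $\|x\|^2/(2\eta)$. Since $\|\mathbf 1_{Z_t}\|^2\le n$, its regret bound~\cite[Theorem~2.11]{SS} states that for every sequence of sets $Z_t$ and every $x^*\in P$,
\begin{equation}\label{eq:regret}
\sum_{t=1}^Tx^*(Z_t)\le\sum_{t=1}^Tx^t(Z_t)+\frac{\|x^*\|^2}{2\eta}+\eta nT .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $O$ be a target. Its indicator vector lies in $P$, so~\eqref{eq:regret} and Proposition~\ref{prop:weight} give
\[
\sum_t|O\cap Z_t|\le T/8+8n^2+T/16=T/4 .
\]
Hence $O\cap Z_t=\emptyset$ in at least $3T/4$ rounds. If no decomposition preserves $O$, the bad event of Proposition~\ref{prop:repair} occurs in all these rounds. In each round it has probability at most $1/8$, conditioned on the past. So it occurs in at least $3T/4$ rounds with probability at most $2^T8^{-3T/4}=2^{-160n^2}$. There are at most $2^n$ targets. With probability at least $1-2^{-n}$, each of them is preserved by some decomposition in the list.

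In that case, by Proposition~\ref{prop:prune}, some decomposition has a selection. No edge of $G$ joins two of its clusters, so its value is at least
\[
\delta=\frac{\OPT}{10R}=\Omega\left(\frac{\OPT}{(m^2q)^{1/3}\log m}\right).
\]
All clusters have diameter less than $\OPT$, no step reads the quotas, and each round takes expected polynomial time.
\end{proof}

If $\OPT$ is not given, we use every pairwise distance as $\tau$, run the flow on every decomposition, and return the best set found. The proof also shows that, with high probability, this one list works simultaneously for all quotas with the given $k$ and $q$. It can thus be computed before the quotas are chosen.

\section{Conclusions}

We showed that the best ratio of a quota-oblivious algorithm with polynomially many decompositions is $(m^2q)^{-1/3}$, up to a factor $m^{o(1)}$, when all quotas are at most $q\le m$. Within this class, \textsc{Breach} is optimal up to a polylogarithmic factor for the regime $k\le m$ as a whole. With a constant number of representatives per color, its ratio can be improved by a factor $m^{1/3-o(1)}$, and the exponent $1/3$ is best possible.

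Two questions are left for future work. The first is to find the exact logarithmic factor for $k\le m$, which lies between $\sqrt{\log m}$ and $\log^2m$. The second is whether a similar limit holds when the flow may also use costs that are chosen along with the clusters.

\end{document}
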